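# Near-Kalman tracking of a Gauss–Markov echo path in nearly linear time, for every bounded input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal canceller for a drifting echo path with $L$ taps is the Kalman filter, which updates an $L\times L$ covariance matrix at every sample. Cheaper algorithms, including the maximum-likelihood affine projection algorithm (ML-APA), replace this matrix by a scalar or a diagonal. We show that on a tapped delay line, nearly linear complexity suffices for near-Kalman performance, whatever the bounded input signal is. We assume that the taps are independent, identically distributed, stationary first-order Gauss–Markov processes, and that the noise is white and Gaussian with constant variance. For any $\varepsilon\in(0,1]$ we construct a zero-delay linear filter whose mean squared error, measured logarithmically above the noise floor and summed over the run, is at most $1+\varepsilon$ times that of the Kalman filter, plus $\varepsilon$. It uses $O(L\varepsilon^{-5}\Lambda^4)$ exact arithmetic operations per sample, where $\Lambda$ is logarithmic in $L$, the duration, the echo-to-noise ratio and $1/\varepsilon$. No stationarity or persistent excitation of the input is needed, and the drift may be arbitrarily slow or fast. A second filter, given only crude bounds on the model parameters, obtains a similar guarantee with an additive term $O(\Lambda^2)$.

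## I. Introduction

An acoustic echo canceller has to follow a long impulse response that changes with time. It does not choose its input, which is usually speech: strongly correlated, non-stationary and often silent. Under the usual Gauss–Markov model of the echo path, the best estimate is given by the Kalman filter [2]. Its cost of order $L^2$ operations per sample is the reason that simpler filters are used instead.

Jalali, Nuzman and Sun [1] make this simplification explicit. They write down the maximum likelihood (ML) update for an estimate with a general error covariance $M_t$, and then set $M_t=m_tI$ to obtain ML-APA. They prove that ML-APA asymptotically approaches least squares under three conditions: the regressors are i.i.d. Gaussian, the path is fixed, and an oracle supplies the misalignment. They leave open the treatment of correlated and non-stationary inputs, and the removal of the oracle.

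Behind these problems is a basic question. How much of $M_t$ must a filter keep in order to perform like the full recursion on an arbitrary input? We show that $L$ times a polylogarithmic number of entries is enough, even when the path drifts. The entries belong to an auxiliary model whose covariance is exactly banded in the frequency domain. We call the resulting algorithm the banded ML filter (B-ML).

### A. Problem statement

The input is any real sequence with $|x_t|\le1$ for $1\le t\le T$ and $x_t=0$ otherwise. It is deterministic. A random input independent of the path and noise is covered by conditioning on it. Let $\mathbf x_t=[x_t,\dots,x_{t-L+1}]^T$ and $\bar T=T+L$. For $1\le t\le\bar T$ we observe

$$
y_t=\mathbf x_t^T\mathbf w_t+z_t,\qquad 
\mathbf w_{t+1}=\rho\,\mathbf w_t+\sqrt{m(1-\rho^2)}\,\boldsymbol\xi_t. \tag{1}
$$

Here $\rho\in[0,1]$, and $\mathbf w_1\sim\mathcal N(0,mI_L)$, $\boldsymbol\xi_t\sim\mathcal N(0,I_L)$ and $z_t\sim\mathcal N(0,\sigma_z^2)$ are all independent. The case $\rho=1$ is a fixed path. The echo-to-noise ratio never exceeds $S=Lm/\sigma_z^2$.

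A *zero-delay filter* computes an echo estimate $\hat y_t$ from $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. Its normalized mean squared error is

$$
v_t=\mathrm E[(y_t-\hat y_t)^2]/\sigma_z^2 ,
$$

so its residual echo power is $\sigma_z^2(v_t-1)$. Write $g_t$ for the value of $v_t$ attained by the Kalman filter. Then $1\le g_t\le 1+S$, and every zero-delay filter has $v_t\ge g_t$. Our benchmark is

$$
D=\sum_{t=1}^{\bar T}\log g_t . \tag{2}
$$

Up to a choice of units, $D$ is the area between the Kalman learning curve, plotted in decibels, and the noise floor. When the residual echo is well below the noise, $D$ is close to the residual echo energy divided by $\sigma_z^2$.

We count exact operations on real numbers, including elementary functions. Fixed window tables are computed in advance.

### B. Related work and our contributions

For a fixed path the Kalman filter is recursive least squares (RLS). The shift structure of $\mathbf x_t$ then gives exact $O(L)$ implementations [3], [4], and still cheaper block implementations [5]. These methods allow exponential forgetting, but they depend on a low displacement rank, which the process noise in (1) destroys.

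Forgetting is not a substitute for process noise. Consider a stationary input with covariance $R_x$ and a small drift variance $q$ per tap. The classical steady-state approximations [6], [7] give residual echo $\sigma_z\sqrt{qL\operatorname{tr}R_x}$ for both optimally tuned LMS and optimally tuned RLS. For the Kalman filter they give $\sigma_z\sqrt q\operatorname{tr}R_x^{1/2}$. The ratio can be of order $\sqrt L$.

The closest earlier algorithms approximate the Kalman covariance by a scalar [1], [8], or by a diagonal matrix in the frequency domain [9]. Subband filters [10], including delayless ones [11], rest on a similar decoupling. Combinations of LMS and RLS come close to the Kalman filter in steady state for certain drift covariances [12]. Tracking guarantees for arbitrary regressors are known for full-matrix algorithms [13]. For unstructured Gaussian regressors, subquadratic memory provably slows down learning [14], [15].

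We know of no earlier filter of nearly linear cost that is proved to be within a constant factor of (2) for every input. Theorem 1 gives the factor $1+\varepsilon$. Theorem 2 removes the need to know $m$, $\rho$ and $\sigma_z$.

Several of our tools are borrowed:

- Taps that are known to be zero appear in the delay-and-extrapolate method [16], which is used in [1].
- Designing a filter for an inflated covariance is a standard way to certify its error [17].
- Smooth windows are used to obtain banded matrices in OFDM [18].
- Our cancellation of off-diagonal blocks is a block form of diagonal compensation [19], and the cuts are placed by the shifting technique [20].
- The rational windows follow Newman [21], and Theorem 2 uses a tempered posterior [22].

The new steps are the use of a smooth tap profile to localize the covariance for every input, the bound on what this costs, and a causal construction that preserves the bound.

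### C. Notation

Vectors are bold, $A^*$ is the conjugate transpose, $\|A\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. The letters $C$ and $c$ in estimates denote positive absolute constants.

Vectors in $\mathbb C^N$ are indexed modulo $N$, and $Z$ is the cyclic shift. An $N\times N$ matrix has *bandwidth $k$* if, in the discrete Fourier (DFT) basis, its $(j,j')$ entry vanishes whenever the cyclic distance from $j$ to $j'$ exceeds $k$. A block matrix has bandwidth $k$ if all its $N\times N$ blocks do. Thus $Z$ has bandwidth $0$, and multiplication by a trigonometric polynomial of degree $k$ has bandwidth $k$.

For $A\succeq0$ of finite rank, put $\mathcal I(A)=\log\det(I+A)$.

### D. Organization of this paper

Section II shows that a few extra taps cost little. Section III derives B-ML and states its guarantee. Section IV removes the knowledge of the parameters. Section V contains the proofs, and Section VI concludes. The appendix constructs the window approximations.

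## II. Statistical structure of the echo

In this section, in Section III and in the proof of Theorem 1, we divide $y_t$ by $\sigma_z$ and absorb $\sqrt m/\sigma_z$ into the input. The taps and the noise then have unit variance, and $Lx_t^2\le S$. We set $y_t=z_t=0$ for $t\le0$.

A tap at delay $i\in\mathbb Z$ produces an echo with covariance

$$
K^{(i)}_{t,s}=\rho^{|t-s|}x_{t-i}x_{s-i},\qquad t,s\in\mathbb Z .
$$

A covariance determinant is the product of the one-step prediction variances. Hence $D=\mathcal I(K)$, where $K=\sum_{i=0}^{L-1}K^{(i)}$.

We use the following standard properties of $\mathcal I$. It is increasing. It satisfies $\mathcal I(UAU^*)\le\mathcal I(A)$ when $\|U\|\le1$, with equality for isometries, and $\mathcal I(\lambda A)\le\lambda\mathcal I(A)$ for $\lambda\ge1$. In dimension $n$ we have $|\mathcal I(A)-\mathcal I(A')|\le n\|A-A'\|$. Finally,

$$
\mathcal I(A+E)-\mathcal I(A)=\mathcal I\big(E^{1/2}(I+A)^{-1}E^{1/2}\big) \tag{3}
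$$

is decreasing in $A$. In particular, $\mathcal I$ is subadditive.

**Lemma 1.** *For every input and every set $\mathcal A$ of $\ell\ge L$ consecutive integers,*

$$
\mathcal I\Big(\sum_{i\in\mathcal A}K^{(i)}\Big)\le \frac{\ell}{L}\,D .
$$

*Proof.* Translating $\mathcal A$ conjugates the sum by a shift of $\ell^2(\mathbb Z)$. So the left side is a function $F(\ell)$ of the length alone, with $F(0)=0$ and $F(L)=D$. By (3), adding tap $\ell$ to taps $0,\dots,\ell-1$ increases $\mathcal I$ by no more than adding it to taps $1,\dots,\ell-1$. Thus $F(\ell+1)-F(\ell)\le F(\ell)-F(\ell-1)$. So $F$ is concave, and $F(\ell)/\ell$ is non-increasing. ∎

To see why this helps, give tap $i$ the standard deviation $\gamma(i)$. The Fourier kernel of the echo covariance at $(\omega,\omega')$ is then that of $K^{(0)}$ multiplied by the transform of $\gamma^2$ at $\omega-\omega'$. If $\gamma$ falls smoothly to zero over $\varepsilon L$ extra taps on each side, this factor is negligible unless $|\omega-\omega'|$ is within a polylogarithmic multiple of $1/(\varepsilon L)$. This holds for every input and every $\rho$, and Lemma 1 says that it costs only a factor $1+O(\varepsilon)$.

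Two difficulties remain. Conditioning on past data destroys bandedness, and taps with negative delay refer to future input. The next section deals with both.

## III. B-ML: a banded maximum likelihood filter

Fix $\varepsilon\in(0,1]$ and put

$$
\delta=\varepsilon/5,\qquad R=\lceil5/\varepsilon\rceil,\qquad N=8L,\qquad B=2+S+T+L+1/\varepsilon,\qquad \Lambda=\log B .
$$

We also use two tolerances, $\nu=B^{-C_1}$ and $\eta=B^{-C_2}$, and a degree $k=\lceil C_3\varepsilon^{-1}\Lambda^2\rceil$. The absolute constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order. If $N<32kR$, the Kalman filter itself meets the bounds of Theorem 1, and we use it. So assume $N\ge32kR$.

### A. The auxiliary model

**Windows.** Let $\theta$ be the smooth step that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with derivative proportional to $e^{-1/(u(1-u))}$ in between. It satisfies $\theta(u)+\theta(1-u)=1$. Define

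$$
\gamma(i)=\theta\Big(1+\frac{i}{\delta L}\Big)\,\theta\Big(1+\frac{L-1-i}{\delta L}\Big),\qquad
\psi_b(s)=\sin\Big(\frac\pi2\,\theta\big(\tfrac sL-b\big)\,\theta\big(b+2-\tfrac sL\big)\Big).
$$

The tap profile $\gamma$ equals $1$ on $[0,L-1]$ and vanishes outside $(-\delta L,\,L-1+\delta L)$. The frame window $\psi_b$ vanishes outside $(bL,(b+2)L)$, and $\sum_{b\in\mathbb Z}\psi_b^2=1$. Let $\Gamma$ and $\Psi_b$ be the diagonal $N\times N$ matrices given by the $N$-periodizations of these windows.

For a sequence $y$, let $(Vy)_b\in\mathbb C^N$ have entry $\psi_b(s)y_s$ at position $s\bmod N$ for $bL<s<(b+2)L$, and zeros elsewhere. The map $V$ is an isometry.

**Cuts.** Place cuts at the frequencies $j_p=16kp$, for $0\le p<\lfloor N/(16k)\rfloor$. The *guard* of cut $p$ is the set of frequencies $[j_p-4k,\,j_p+4k)$. Distinct guards are more than $4k$ apart.

Fix a class $a\in\{0,\dots,R-1\}$. The cuts with $p\equiv a\pmod R$ divide the frequencies into at least two *arcs*, each of length at most $32kR$. Let $J$ be diagonal in the DFT basis. For each cut of this class, $J$ equals $+1$ on $[j_p-4k,j_p)$ and $-1$ on $[j_p,j_p+4k)$. It is zero elsewhere.

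**Signals.** All auxiliary variables are centered, circularly symmetric complex Gaussians. Let $\boldsymbol\zeta(u)\in\mathbb C^N$ be the Markov process with $\mathrm E[\boldsymbol\zeta(u)\boldsymbol\zeta(u')^*]=\rho^{|u-u'|}I$. Its entry $\zeta_i(u)$ represents the value of tap $i$ at the moment when $x_u$ reaches it. Define the echo of input block $n$ and the echo in frame $b$ by

$$
\mathbf d_n=\sum_{u=nL}^{(n+1)L-1}x_uZ^u\Gamma\boldsymbol\zeta(u),\qquad
\mathbf f_b=\Psi_b\sum_{n=b-2}^{b+2}\mathbf d_n . \tag{4}
$$

Only the five blocks shown can reach frame $b$. Their echoes lie in the interval $((b-3)L,(b+5)L)$, so reduction modulo $N$ causes no aliasing. Therefore

$$
(\mathbf f_b)_b=Vd,\qquad d_s=\sum_u x_u\,\gamma(s-u)\,\zeta_{s-u}(u). \tag{5}
$$

Build $\mathbf d_n'$ and $\mathbf f_b'$ in the same way from an independent copy $\boldsymbol\zeta'$. The auxiliary model for the microphone frames is

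$$
\mathbf y_b=\mathbf f_b+J\mathbf f_b'+\mathbf n_b, \tag{6}
$$

where the $\mathbf n_b$ are independent noises with covariance $I$. The fictitious echo $J\mathbf f_b'$ is there to cancel the correlation between neighboring arcs.

### B. The filter

At time $t$, put $\beta=\lfloor t/L\rfloor$ and replace all inputs $x_u$ with $u>t$ by zero. We call this the *model at time $t$*. Frames with $-2\le b\le\beta-3$ are *old*. They are not affected by the replacement. The recent frames are combined into

$$
\mathbf r=\sum_{b=\beta-2}^{\beta}\Psi_b\,\mathbf y_b .
$$

Let $\Pi_t$ keep the coordinates $(\beta-2)L\le s<t$, and let $\Pi_-$ keep the coordinates $-L\le i<0$. The filter predicts the entry $r_t$ from the old frames and from

$$
\Pi_t\mathbf r+\nu\mathbf e_1,\qquad \Pi_-\boldsymbol\zeta(t)+\nu\mathbf e_2,\qquad \boldsymbol\zeta'(t)+\nu\mathbf e_3, \tag{7}
$$

where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are further independent noises with covariance $I$.

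The values given to this predictor come from the real data. For old frame $b$ we use $(Vy)_b$. For the three vectors in (7) we use

$$
\Pi_t\sum_{b=\beta-2}^{\beta}\Psi_b(Vy)_b,\qquad \mathbf 0,\qquad \mathbf 0 . \tag{8}
$$

These involve only $y_1,\dots,y_{t-1}$. The two zeros tell the filter that the negative taps and the fictitious path are absent. As the proof will show, this is what makes knowledge of the future input unnecessary.

For computation we use the *banded model*, which differs from the *exact model* above only in its windows. We replace $\Gamma$ and $\Psi_b$ by real trigonometric polynomials of degree at most $k$. We replace $\Pi_t$ and $\Pi_-$ in (7) by ratios of such polynomials. By Lemma 4 in the appendix, each replacement has uniform error at most $\eta$. The data (8) are left as they are.

**Algorithm 1 (B-ML).** For each class $a$, store in the DFT basis the mean and covariance, given the old frames, of the state

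$$
\big(\boldsymbol\zeta(t),\mathbf d_{\beta-4},\dots,\mathbf d_\beta,\ \boldsymbol\zeta'(t),\mathbf d'_{\beta-4},\dots,\mathbf d'_\beta\big)
$$

in the banded model. At $t=0$ the means and all echo blocks are zero, and $(\boldsymbol\zeta,\boldsymbol\zeta')$ has covariance $I$. For $t=1,\dots,\bar T$:

1. For each class, advance $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ by one step, and add the term $u=t$ of (4) to $\mathbf d_\beta$ and $\mathbf d'_\beta$.
2. For each class, compute the conditional mean and variance of $r_t$ when (7) takes the values (8). Let $\hat y_t^{(a)}$ be the real part of the mean, and let $\bar v_t^{(a)}$ be the variance divided by $1-\nu$. Do not change the stored state.
3. Add the candidate $\hat y_t^{(R)}=0$ with $\bar v_t^{(R)}=1+S$. Output the candidate with the smallest $\bar v_t^{(a)}$, and call this smallest value $\bar v_t$.
4. If $t=(\beta+1)L-1$, condition each stored state on frame $\beta-2$. Then drop the oldest echo blocks and start new ones at zero.

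The variances do not depend on $y$, so the output is linear in $y$.

**Theorem 1.** *Assume model (1), and let $L$, $T$, $S$, $\rho$ and $\varepsilon\in(0,1]$ be given. B-ML is a deterministic, zero-delay linear filter. It uses $O(L\varepsilon^{-5}\Lambda^4)$ operations at each sample and stores $O(L\varepsilon^{-3}\Lambda^2)$ numbers. For every input as in Section I-A,*

$$
g_t\le v_t\le\bar v_t\le1+S\quad(1\le t\le\bar T),\qquad
\sum_{t=1}^{\bar T}\log\bar v_t\le(1+\varepsilon)D+\varepsilon . \tag{9}
$$

The proof is in Section V. Note that the filter reports a valid bound $\bar v_t$ on its own mean squared error at every sample.

### C. Comparison with the Kalman filter

Every term $\log(v_t/g_t)$ is non-negative, and by (9) their sum is at most $\varepsilon(D+1)$. This has three consequences.

*Average gap in decibels.* Since $D\le\bar T\log(1+S)$, the time average of $\log(v_t/g_t)$ is at most $\varepsilon(1+\log(1+S))$. Any prescribed average gap is therefore attained at a cost that is polylogarithmic in $S$.

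*Residual echo energy.* We have $v_t-g_t\le v_t\log(v_t/g_t)$ and $\log g_t\le g_t-1$. Running B-ML with $\varepsilon/(1+S)$ in place of $\varepsilon$ gives

$$
\sum_t(v_t-1)\le(1+\varepsilon)\sum_t(g_t-1)+\varepsilon .
$$

For this statement the cost is polynomial in $S$, and still nearly linear in $L$.

*Initial segments.* Apply (9) to the input cut off at a time $T_0\le T$. Both filters are causal, so

$$
\sum_{t\le T_0}\log\frac{v_t}{g_t}\le\varepsilon\Big(\sum_{t\le T_0}\log g_t+L\log(1+S)+1\Big).
$$

## IV. B-ML without an oracle

B-ML never needs the misalignment, but it does need $S$ and $\rho$. Suppose now that we know only a number $A\ge2$ such that

$$
S\le A,\qquad 1/A\le\sigma_z^2\le A. \tag{10}
$$

We return to the units of (1). Put $\Lambda=\log(A+T+L+1/\varepsilon)$ and $\alpha=c\varepsilon/\Lambda$, with $c$ small. Describe the drift by $\mu=(1-\rho)/(1+\rho)$.

Let $\mathcal G$ be the set of pairs $\phi=(S',\mu')$ of integer powers of $1+\alpha$ with

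$$
\bar T^{-2}\le S'\le4A,\qquad (2A\bar T^3)^{-1}\le\mu'\le1 .
$$

It has $O(\alpha^{-2}\Lambda^2)$ elements. For each $\phi$, run B-ML with accuracy $\alpha$, and call its outputs $\hat y_t^\phi$ and $\bar v_t^\phi$. By linearity this does not require $\sigma_z$.

To score $\phi$, treat its errors as Gaussian with variances $\bar v_s^\phi/\lambda$, and give $\lambda$ an exponential prior with mean $A$. This defines a density

$$
q_\phi(y_1,\dots,y_t)\ \propto\ \prod_{s\le t}(\bar v_s^\phi)^{-1/2}\Big(\frac1A+\sum_{s\le t}\frac{(y_s-\hat y_s^\phi)^2}{2\bar v_s^\phi}\Big)^{-1-t/2},
$$

where the omitted factor does not depend on $\phi$. The *oracle-free B-ML* outputs a weighted median of the numbers $\hat y_t^\phi$, with weights $\pi_{t,\phi}\propto q_\phi(y_1,\dots,y_{t-1})^{1/2}$.

This filter is nonlinear, so we measure its conditional error

$$
\tilde v_t=\mathrm E\big[(y_t-\hat y_t)^2\mid y_1,\dots,y_{t-1}\big]/\sigma_z^2 .
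$$

Every zero-delay filter has $\tilde v_t\ge g_t$, with equality for the Kalman filter that knows the parameters.

**Theorem 2.** *Oracle-free B-ML uses $L(\Lambda/\varepsilon)^{O(1)}$ operations per sample and memory of the same order. For every input as in Section I-A, every $\rho\in[0,1]$ and all $m,\sigma_z$ satisfying (10),*

$$
\sum_{t=1}^{\bar T}\mathrm E[\log\tilde v_t]\le(1+\varepsilon)D+C\Lambda^2 .
$$

The average over the past is here outside the logarithm, which makes this criterion weaker than the one in (9).

## V. Proof of the main results

We begin with two lemmas. The first shows that the stored covariance stays banded exactly, so that it never has to be truncated.

**Lemma 2.** *In the banded model:*

1. *The covariance $\hat H$ of $(\mathbf f_b)_b$ has bandwidth $4k$.*
2. *DFT coordinates of the frames $(\mathbf y_b)_b$ that lie in different arcs are uncorrelated.*
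3. *The covariance of the state given the old frames has bandwidth $40kR$.*

*Proof.* The DFT coordinates of $\boldsymbol\zeta$, $\boldsymbol\zeta'$ and the $\mathbf n_b$ are independent across frequencies. The matrices $Z$ and $J$ have bandwidth $0$, and the two windows in (4) have bandwidth $k$. So coordinate $j$ of any frame or state vector depends only on frequencies within $2k$ of $j$. All covariances and cross-covariances of these vectors therefore have bandwidth $4k$. This proves part 1.

The frames have covariance $I+\hat H+J\hat HJ$. Its block at frequencies $j\ne j'$ is $(1+J_jJ_{j'})\hat H_{jj'}$. Suppose that $j$ and $j'$ lie in different arcs. If they are more than $4k$ apart, then $\hat H_{jj'}=0$. Otherwise they lie in opposite halves of one guard, and $J_jJ_{j'}=-1$. This proves part 2.

Write the conditional covariance of the state as $\Sigma_{ss}-\Sigma_{so}\Sigma_{oo}^{-1}\Sigma_{os}$, where $o$ stands for the old frames. By part 2, $\Sigma_{oo}$ is block diagonal with respect to the arcs. So is its inverse, which thus has bandwidth $32kR$, however many frames there are. The total bandwidth is at most $32kR+8k\le 40kR$. ∎

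We next record some crude bounds. Only frames with $-2\le b\le T/L+2$ play a role. Every vector considered below is a sum of $B^{O(1)}$ terms. Each term is a Gaussian vector with covariance $I$, multiplied by contractions, at most one input sample, and at most four windows. Hence there is an absolute constant $C_0$, independent of $C_1,C_2,C_3$, such that:

> **(P)** All dimensions, and the norms of the covariances and coefficient maps of these vectors, are at most $B^{C_0}$. Corresponding covariances in the exact and banded models differ in norm by at most $\eta B^{C_0}$.

Now fix a class, and take the exact model with the *whole* input, past and future. Synthesize the sequence $\tilde y=V^*(\mathbf y_b)_b$. Let $h_t$ be the variance of $\tilde y_t$ given $\tilde y_1,\dots,\tilde y_{t-1}$. This number depends on future input. The second lemma shows that the causal filter does as well.

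**Lemma 3.** *Let $v_t^{(a)}$ be the true mean squared error of $\hat y_t^{(a)}$. Then*

$$
v_t^{(a)}\le\bar v_t^{(a)}\le\frac{1+\nu}{1-\nu}\big(1+2\nu^2B^{2C_0}\big)h_t .
$$

*Proof.* Let $\Sigma_t$ be the joint covariance of the old frames, the vectors (7) and $r_t$, in the exact model at time $t$. Let $\hat\Sigma_t$ be the same covariance in the banded model.

*The two models are close.* In the time basis, the noises $\mathbf n_b$ and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ contribute a diagonal matrix to $\Sigma_t$, with all entries at least $\nu^2$. Here we use that $\Pi_t$ excludes coordinate $t$, and that the noise in $r_t$ has variance $\sum_b\psi_b(t)^2=1$. So $\Sigma_t\succeq\nu^2I$. Choose $C_2$ so that $\eta B^{C_0}\le\nu^3$. Then (P) gives

$$
(1-\nu)\Sigma_t\preceq\hat\Sigma_t\preceq(1+\nu)\Sigma_t . \tag{11}
$$

*First inequality.* In the exact model at time $t$, make these substitutions:

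- $\zeta_i(u)=w_{u+i,i}$ for $0\le i<L$, and $\zeta_i(u)=0$ for the other $i$;
- $\mathbf n_b=(Vz)_b$;
- $\boldsymbol\zeta'=\mathbf e_1=\mathbf e_2=\mathbf e_3=\mathbf 0$.

They can only decrease the joint covariance of the underlying variables, because independent coordinates are deleted and $VV^*\preceq I$. By (5), they turn the old frames into $(Vy)_b$, the vectors (7) into (8), and $r_t$ into $y_t$.

So the real data and $y_t$ have joint covariance at most $\Sigma_t\preceq\hat\Sigma_t/(1-\nu)$. Evaluate this inequality on the coefficient vector of the prediction error in step 2 of the algorithm. Taking the real part of the prediction cannot increase the error, so $v_t^{(a)}\le\bar v_t^{(a)}$.

*Second inequality.* By (11), it suffices to find a linear predictor of $r_t$, in the exact model at time $t$, with error at most $(1+2\nu^2B^{2C_0})h_t$.

Let $\tilde{\mathbf y}=(\tilde y_1,\dots,\tilde y_t)$. Let $\tilde{\mathbf y}^\circ$ be the same vector with the inputs after time $t$ set to zero. Its last entry is $r_t$. Each earlier entry is a linear function of the old frames, plus the corresponding entry of $\Pi_t\mathbf r$ when $s\ge(\beta-2)L$.

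The difference $\tilde{\mathbf y}-\tilde{\mathbf y}^\circ$ comes from the inputs $x_u$ with $u>t$. By (5) and $V^*V=I$, its unprimed part at time $s\le t$ is

$$
\sum_{u>t}x_u\,\gamma(s-u)\,\zeta_{s-u}(u),
$$

which involves only taps in $(-L,0)$. Its primed part is linear in the vectors $\boldsymbol\zeta'(u)$ with $u>t$.

By the Markov property, $\boldsymbol\zeta(u)-\rho^{u-t}\boldsymbol\zeta(t)$ for $u>t$ is independent of the model at time $t$, and likewise for $\boldsymbol\zeta'$. Hence

$$
\tilde{\mathbf y}=\tilde{\mathbf y}^\circ+G\mathbf p+\mathbf u,\qquad \mathbf p=\big(\Pi_-\boldsymbol\zeta(t),\boldsymbol\zeta'(t)\big),
$$

where $G$ is deterministic, $\|G\|\le B^{C_0}$, and $\mathbf u$ is independent of $(\tilde{\mathbf y}^\circ,\mathbf p)$.

Let $\mathbf a$, with last entry $1$, satisfy $\mathrm E|\mathbf a^*\tilde{\mathbf y}|^2=h_t$. The covariance of $\tilde{\mathbf y}$ is at least $I$, so $\|\mathbf a\|^2\le h_t$. Removing the independent term $\mathbf u$ gives

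$$
\mathrm E\,|\mathbf a^*(\tilde{\mathbf y}^\circ+G\mathbf p)|^2\le h_t .
$$

The variable on the left is $r_t$ minus a linear function of the old frames, $\Pi_t\mathbf r$ and $\mathbf p$. Using the noisy versions (7) adds at most $\nu^2(1+\|G\|^2)\|\mathbf a\|^2\le2\nu^2B^{2C_0}h_t$ to its variance.

This is the required predictor. Its coefficients depend on future input, but it serves only to bound the error of the optimal predictor, whose coefficients do not. ∎

### Proof of Theorem 1

*Accuracy.* The zero predictor has error at most $1+S$, and the choice in step 3 does not depend on $y$. So Lemma 3 gives the first part of (9).

Let $H$ be the covariance of $(\mathbf f_b)_b$ in the exact model with the whole input. By (5), $H=V\big(\sum_i\gamma(i)^2K^{(i)}\big)V^*$. The profile $\gamma$ is at most $1$ and is supported on at most $(1+2\delta)L$ consecutive integers. Lemma 1 gives

$$
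\mathcal I(H)\le(1+2\delta)D. \tag{12}
$$

Let $E_p$ project every frame onto the guard of cut $p$, and let $E=\sum_pE_p$. By Lemma 2, $E_p\hat HE_{p'}=0$ for $p\ne p'$. Write $J_a$ for the matrix $J$ of class $a$. Signs do not affect $\mathcal I$, so

$$
\sum_{a=0}^{R-1}\mathcal I(J_a\hat HJ_a)=\sum_p\mathcal I(E_p\hat HE_p)=\mathcal I(E\hat HE)\le\mathcal I(\hat H).
$$

By subadditivity, some class therefore satisfies

$$
\mathcal I(\hat H+J_a\hat HJ_a)\le(1+1/R)\,\mathcal I(\hat H). \tag{13}
$$

For this class, the covariance of $(\tilde y_1,\dots,\tilde y_{\bar T})$ is $I$ plus a principal submatrix of $V^*(H+J_aHJ_a)V$. Combining (12), (13) and (P), we get

$$
\sum_t\log h_t\le\mathcal I(H+J_aHJ_a)\le(1+1/R)(1+2\delta)D+3\eta B^{2C_0}.
$$

We have $(1+1/R)(1+2\delta)\le1+\varepsilon$. Since $\bar v_t\le\bar v_t^{(a)}$, Lemma 3 yields

$$
\sum_t\log\bar v_t\le(1+\varepsilon)D+3\eta B^{2C_0}+\bar T\Big(\log\frac{1+\nu}{1-\nu}+2\nu^2B^{2C_0}\Big).
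$$

For large $C_1$ and $C_2$, the last two terms sum to at most $1/B\le\varepsilon$. This proves (9).

*Cost.* Fix a class and put $W=kR$. The state consists of twelve vectors in $\mathbb C^N$. By Lemma 2 its covariance occupies $O(NW)$ numbers. Matrices of this size and of bandwidth $O(W)$ can be multiplied in $O(NW^2)$ operations. This covers step 1.

In step 4, the covariance of the new frame given the old ones is a Schur complement of a matrix that is block diagonal with respect to the arcs. It is therefore block diagonal, with blocks of size $O(W)$, and can be inverted in $O(NW^2)$ operations. The rest of the update consists of banded products and FFTs.

In step 2, let $M$ be the covariance of $(\mathbf r,\boldsymbol\zeta(t),\boldsymbol\zeta'(t))$ given the old frames. This vector is a banded function of the state and of the independent noises $\mathbf n_{\beta-2},\mathbf n_{\beta-1},\mathbf n_\beta$. So $M$ has bandwidth $O(W)$ and is obtained by banded products.

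The observation matrix in (7) is $\hat\Pi=Q^{-1}P$. Here $P$ and $Q$ are real and diagonal in the time basis, both have bandwidth $k$, and $Q$ is invertible. The only inverse needed for conditioning is

$$
(\hat\Pi M\hat\Pi+\nu^2I)^{-1}=Q\,(PMP+\nu^2Q^2)^{-1}Q .
$$

The matrix $PMP+\nu^2Q^2$ is positive definite and has bandwidth $O(W)$. Group its coordinates by frequency, and order the frequencies as $0,N-1,1,N-2,\dots$. It becomes an ordinary band matrix, whose Cholesky factorization takes $O(NW^2)$ operations and $O(NW)$ memory. The conditional mean and variance of the single entry $r_t$ then need a bounded number of solves and FFTs. Evaluating $P$ and $Q$ takes $O(Nk)$ operations.

There are $R$ classes, and $W=O(\varepsilon^{-2}\Lambda^2)$. The time per sample is $O(RNW^2)=O(L\varepsilon^{-5}\Lambda^4)$, and the memory is $O(RNW)=O(L\varepsilon^{-3}\Lambda^2)$. ∎

### Proof of Theorem 2

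The cost follows from Theorem 1 and the size of $\mathcal G$. We prove the error bound in three steps.

*A good grid point.* The normalized echo covariance $K(S,\mu)$ has entries $(S/L)\rho^{|t-s|}\mathbf x_t^T\mathbf x_s$. Put

$$
S_0=\max(S,\bar T^{-2}),\qquad \mu_0=\max\big(\mu,(2A\bar T^3)^{-1}\big),\qquad K_0=K(S_0,\mu_0).
$$

Each of these two changes alters an entry by at most $\bar T^{-2}$. So $\|K_0-K\|\le2/\bar T$.

The sequence $\rho^{|t|}$ has spectral density

$$
\frac{\mu}{\mu^2\cos^2(\omega/2)+\sin^2(\omega/2)} .
$$

Multiplying $\mu$ by a factor in $[1,1+\alpha]$ changes this density by a factor in $[(1+\alpha)^{-1},1+\alpha]$. Choose $\phi^*=(S',\mu')\in\mathcal G$ with $\mu'/\mu_0\in[1,1+\alpha]$ and $S'/S_0\in[1+\alpha,(1+\alpha)^2]$. Its covariance $K'$ satisfies $K_0\preceq K'\preceq(1+\alpha)^3K_0$. Consequently

$$
I+K\preceq(1+2/\bar T)(I+K'),\qquad \mathcal I(K')\le(1+\alpha)^3(D+2).
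$$

Let $v_t^\phi$ denote the true normalized error of filter $\phi$. Since the filter is linear, Theorem 1 gives

$$
v_t^{\phi^*}\le(1+2/\bar T)\,\bar v_t^{\phi^*},\qquad \sum_t\log\bar v_t^{\phi^*}\le(1+\alpha)^4(D+2)+\alpha .
$$

Let $p$ be the true density of $(y_1,\dots,y_{\bar T})$. Its relative entropy with respect to the density defined by $\phi^*$ and $\lambda_0=\sigma_z^{-2}$ is

$$
\frac12\sum_t\Big(\log\frac{\bar v_t^{\phi^*}}{g_t}+\frac{v_t^{\phi^*}}{\bar v_t^{\phi^*}}-1\Big)\le C(\alpha D+1).
$$

For $\lambda\in[(1-1/\bar T)\lambda_0,\lambda_0]$, the likelihood is at least half its value at $\lambda_0$. This interval has prior mass at least $1/(e\bar TA^2)$. Hence

$$
\mathrm{KL}(p\,\|\,q_{\phi^*})\le C(\alpha D+\Lambda). \tag{14}
$$

*The tempered weights.* Let $p_t$ and $q_{t,\phi}$ be the conditional densities of $y_t$ given the past. Put $\chi_{t,\phi}=1-\int\sqrt{p_tq_{t,\phi}}$ and

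$$
U_t=\frac1{|\mathcal G|}\sum_\phi\Big(\frac{q_\phi(y_1,\dots,y_t)}{p(y_1,\dots,y_t)}\Big)^{1/2},\qquad U_0=1 .
$$

Given the past, $U_t/U_{t-1}$ has mean $1-\sum_\phi\pi_{t,\phi}\chi_{t,\phi}$. Apply Jensen's inequality and sum over $t$. Then keep only the term $\phi^*$ in $U_{\bar T}$ and use (14). This gives

$$
\sum_t\mathrm E\sum_\phi\pi_{t,\phi}\chi_{t,\phi}\le-\mathrm E\log U_{\bar T}\le\log|\mathcal G|+\tfrac12\mathrm{KL}(p\,\|\,q_{\phi^*})\le C(\alpha D+\Lambda). \tag{15}
$$

*The median.* Let $\hat y_t^{K}$ be the Kalman prediction. Put $\Delta_{t,\phi}=(\hat y_t^\phi-\hat y_t^K)/(\sigma_z\sqrt{g_t})$, and define $\Delta_t$ in the same way for the output. Then $\tilde v_t=g_t(1+\Delta_t^2)$.

The density $q_{t,\phi}$ is symmetric about $\hat y_t^\phi$, while $p_t$ is $\mathcal N(\hat y_t^K,\sigma_z^2g_t)$. Comparing their masses on $(-\infty,\hat y_t^\phi]$ shows that their total variation distance is at least $\frac13\min(|\Delta_{t,\phi}|,1)$. This distance is also at most $\sqrt{2\chi_{t,\phi}}$.

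At least half of the weight lies on indices with $|\Delta_{t,\phi}|\ge|\Delta_t|$. Therefore

$$
\min(\Delta_t^2,1)\le36\sum_\phi\pi_{t,\phi}\chi_{t,\phi}. \tag{16}
$$

It remains to remove the truncation. The true normalized covariance is at most $(1+A\bar T)I$, and every design covariance is at least $I$. So $\mathrm E\Delta_{t,\phi}^2\le v_t^\phi\le(1+A\bar T)(1+4A)$. Since $\Delta_t^2\le\sum_\phi\Delta_{t,\phi}^2$, the number $\kappa=2+\sum_t\mathrm E\Delta_t^2$ satisfies $\log(1+\kappa)\le C\Lambda$. For every real $\Delta$,

$$
\log(1+\Delta^2)\le\log(1+\kappa)\min(\Delta^2,1)+\Delta^2/\kappa .
$$

With (15) and (16), this gives $\sum_t\mathrm E\log(1+\Delta_t^2)\le C\Lambda(\alpha D+\Lambda)+1$. For $\alpha=c\varepsilon/\Lambda$ with $c$ small, the right side is at most $\varepsilon D+C\Lambda^2$. ∎

## VI. Conclusions

For the Gauss–Markov model (1), the quadratic cost of the Kalman filter is not needed to approach its cumulative logarithmic error. A zero-delay filter of nearly linear cost comes within a factor $1+\varepsilon$, up to a small additive term, on every bounded input. It needs no misalignment oracle, and a bank of such filters can also dispense with the model parameters. The proof rests on two facts: on a delay line the benchmark is concave in the number of taps, and a smooth tap profile makes the covariance local in frequency.

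The results have limits. They concern the echo estimate, summed over time, and do not bound the misalignment or give near-optimality at each sample. They assume exact arithmetic and a constant noise variance, so double talk is not covered. The polylogarithmic overhead is too large for us to claim a speedup at present-day filter lengths, and we report no simulations. Reducing this overhead and allowing a time-varying noise level are the natural next problems.

## Appendix: Approximation of the windows

**Lemma 4.** *Let $0<\eta<1/2$. The following approximations hold uniformly on $\mathbb Z_N$ with error at most $\eta$.*

1. *The periodizations of $\gamma$ and $\psi_b$ are approximated by real trigonometric polynomials of degree $O(\delta^{-1}\log^2(1/(\delta\eta)))$.*
2. *The indicator of any nonempty proper cyclic interval is approximated by a ratio of real trigonometric polynomials of degree $O(\log N\log(1/\eta))$, with a positive denominator.*

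*Proof.* 1. The function $\theta$ belongs to the Gevrey class of order two, meaning that $\sup|\theta^{(j)}|\le C^{j+1}(j!)^2$ for all $j$. This class is closed under products and under composition with entire functions [23]. So both windows have $j$th derivative at most $C^{j+1}(j!)^2(\delta L)^{-j}$.

Since $N=8L$, integration by parts bounds their Fourier coefficients of order $\ell\ne0$ by $C^{j+1}(j!)^2(\delta|\ell|)^{-j}$. Taking $j=\lfloor\sqrt{\delta|\ell|/(eC)}\rfloor$ gives the bound $Ce^{-c\sqrt{\delta|\ell|}}$. The coefficients beyond the stated degree sum to at most $\eta$.

2. Let the interval have $\ell$ points and center $s_0$. Put

$$
u(s)=\sin\frac{\pi(\ell/2+s-s_0)}N\,\sin\frac{\pi(\ell/2-s+s_0)}N=\frac12\Big(\cos\frac{2\pi(s-s_0)}N-\cos\frac{\pi\ell}N\Big).
$$

This trigonometric polynomial has degree one. It is positive on the interval and negative at the other points of $\mathbb Z_N$. The numbers $\ell/2\pm(s-s_0)$ lie in $\mathbb Z+\frac12$, so $N^{-2}\le|u(s)|\le1$.

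Following [21], let $n=\lceil\log(1/\eta)\rceil$ and

$$
f(u)=\prod_{j=0}^{\lceil2\log_2N\rceil}(u+2^{-j})^{2n}.
$$

For $u\in[N^{-2},1]$, every ratio $|2^{-j}-u|/(2^{-j}+u)$ is at most $1$, and one of them is at most $1/3$. Hence $0\le f(-u)/f(u)\le9^{-n}\le\eta$. The ratio

$$
\frac{f(u(s))}{f(u(s))+f(-u(s))}
$$

has the required accuracy and degree. ∎
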